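# How Many Bits Replace a Thousand Demonstrations? Persistence and Length of Task Descriptions in In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective sample size (ESS) of a task description counts the demonstrations that the description replaces. It changes as demonstrations accumulate: Nguyen, Jiang and Kong (2026) exhibit descriptions whose ESS falls, rises, or dips before rising. Which ESS curves are possible for an arbitrary description, and how long must the description be? We answer both questions for Bayes-optimal linear regression with a number of demonstrations proportional to the dimension. There is exactly one constraint on the curve: the ESS divided by one plus the prediction error is nonnegative and never decreases. The shortest description with a given curve has length equal to half the area between two logarithmic learning curves. This yields a closed-form exchange rate between bits and demonstrations. The same monotonicity characterizes the learning curves of all priors with bounded second moment, with no independence assumption. The proofs rest on an inequality, valid in every dimension, that extends the single-crossing property of Gaussian channels to random designs.

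## 1 Introduction

An in-context learner can be told about a task as well as shown examples of it. Nguyen et al. (2026) put the two on one scale. They define a description's ESS as the number of further demonstrations that would lower the error equally, and they study it in Gaussian linear regression. Their three kinds of description behave differently as demonstrations arrive. A complete one loses value, a partial one can gain value, and one that may concern the wrong task can lose value and then gain it.

These examples leave the general behavior open. All three are built from Gaussian priors, and each hands the learner a vector of real numbers. A written instruction is a finite string, and the distribution of tasks that it leaves can have any form. We therefore ask: which ESS curves can a description have? And how many bits does each curve require?

We let a description be any random variable that depends on the task. At each demonstration count, we record the precision of the Gaussian description with the same error, which we call the *implied precision*. Both answers are stated through it.

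Our contributions are:

- **We show that Gaussian descriptions lose their value fastest.** Given the spectrum of the inputs seen so far, a description that is as good as a Gaussian one stays as good in expectation. In dimension $d$, no description ever loses more than $d+2$ demonstrations of value, and this constant is sharp (Section 3).
- **We determine all high-dimensional ESS curves.** A curve occurs if and only if its implied precision is nondecreasing and at least the baseline precision. We obtain all Bayes learning curves of linear regression in the same way (Section 3).
- **We find the shortest description for every curve.** This gives the number of bits needed to replace a given number of demonstrations (Section 4).
- **We determine the effect of unreliability on any description.** In the limit, it averages the learning curve with the baseline curve (Section 5).

## 2 Problem Setup

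**Tasks and demonstrations.** We keep the regression model of Nguyen et al. (2026). The task is $w\sim\mathcal N(0,c_0^{-1}I_d)$. The demonstrations $D_n=\{(x_i,y_i)\}_{i\le n}$ have $y_i=w^\top x_i+\epsilon_i$, with independent $x_i\sim\mathcal N(0,I_d)$ and $\epsilon_i\sim\mathcal N(0,1)$. The matrix $X_n$ has rows $x_i^\top$, and $W_n=X_n^\top X_n$.

**Descriptions.** A description is a random variable $M$, with values in a standard Borel space, such that $(w,M)$ is independent of the inputs and the noise. Its author may know the task but does not see the demonstrations. Its *length* $\ell(M)$ is the logarithm of the number of values it can take. Logarithms are natural, so $B$ bits have length $B\log2$.

**Prediction error.** The Bayes-optimal error on the noiseless output at a fresh input is
$$R^M(n)=\mathbb E\,\big\|w-\mathbb E[w\mid M,D_n]\big\|^2 .$$
A *Gaussian description of precision $c$* leaves $w$ Gaussian with covariance $c^{-1}I_d$. Its error is
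$$R^c(n)=\mathbb E\operatorname{tr}\Sigma_n,\qquad \Sigma_n=(cI_d+W_n)^{-1}.$$
The baseline curve is $R^{\rm base}=R^{c_0}$, interpolated linearly between integers. It decreases strictly to zero.

**Definition 1** (ESS; Nguyen et al., 2026). $\mathrm{ESS}_n\in[0,\infty]$ is the solution of $R^{\rm base}(n+\mathrm{ESS}_n)=R^M(n)$.

**The proportional limit.** For the asymptotic results, fix $\gamma_0>0$, set $c_0=\gamma_0d$, and let $d\to\infty$. The signal variance is then $1/\gamma_0$. If $n/d\to\alpha$ and $c=\gamma d$, the Marchenko–Pastur law gives $R^c(n)\to r(\alpha,\gamma)$, the unique positive root of
$$\gamma=\frac1r-\frac{\alpha}{1+r}.\tag{1}$$
We put $r(\alpha,\infty)=0$ and $r_0(\alpha)=r(\alpha,\gamma_0)$.

**Definition 2** (Limiting curve and implied precision). A *curve* is a bounded, nonincreasing, right-continuous function $\rho:(0,\infty)\to[0,\infty)$. Descriptions $M_d$ have *limiting curve* $\rho$ if $R^{M_d}(\lfloor\alpha d\rfloor)\to\rho(\alpha)$ wherever $\rho$ is continuous. The *implied precision* of $\rho$ is
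$$\gamma_\rho(\alpha)=\frac1{\rho(\alpha)}-\frac{\alpha}{1+\rho(\alpha)} .$$

By Helly's theorem, every sequence of descriptions has a limiting curve along a subsequence. At its continuity points, $\mathrm{ESS}_{\lfloor\alpha d\rfloor}/d$ tends to the solution $\eta(\alpha)$ of $r_0(\alpha+\eta)=\rho(\alpha)$. Substituting in (1) gives
$$\eta(\alpha)=\big(\gamma_\rho(\alpha)-\gamma_0\big)\big(1+\rho(\alpha)\big).\tag{2}$$

## 3 The Persistence of a Description's Value

We first compare an arbitrary description with a Gaussian one in a fixed dimension. This comparison does not need the task to be Gaussian.

**Theorem 1** (Single crossing). *Let $w$ have any distribution with finite second moment, and let $M$ be any description. Let $c>0$ and $0\le n\le n'$.*

*(i) Let $\omega$ be the eigenvalues of $W_n$, and write $R(\cdot\mid\omega)$ for errors conditional on them. Then*
$$R^c(n'\mid\omega)-R^M(n'\mid\omega)\ \ge\ \theta(\omega)\,\big[R^c(n\mid\omega)-R^M(n\mid\omega)\big],$$
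*where $\theta(\omega)=\mathbb E[\operatorname{tr}\Sigma_{n'}^2\mid\omega]/\operatorname{tr}\Sigma_n^2>0$.*

*(ii) If $\mathbb E\|w\|^2\le d/c_0$, $c\ge c_0$, and $R^M(n)\le R^c(n)$, then*
$$R^M(n')\le R^c(n')+\frac{8\sqrt d\,(c+n+1)}{c_0\,c^{3/2}}.$$

In the proportional limit, the remainder in (ii) is $O(1/d)$, uniformly over $n'$ and over descriptions.

The difficulty is that the total error after $n$ demonstrations does not determine the effect of further ones. They help most when the error is concentrated in a few directions. A description might therefore match a Gaussian one now and fall behind later, by spreading its error more evenly. Lemma 8 in Appendix A.1 rules this out. If $s_i$ is the expected error along the eigenvector of $W_n$ with eigenvalue $\omega_i$, then
$$\omega_i\le\omega_j\quad\Longrightarrow\quad \frac1{s_i}-\omega_i\ \le\ \frac1{s_j}-\omega_j .$$
Any description thus supplies at least as much effective precision in well-observed directions as in poorly observed ones.

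**Demonstrations remove at most $d+2$ from a description's value.** Under a vague baseline prior, Nguyen et al. (2026) show that a Gaussian description of integer precision $c$ falls from $c+d+1$ demonstrations to $c$. Up to one demonstration, which comes from the interpolation, no description does worse.

**Proposition 2** (Largest possible loss). *For all $d$, $c_0$, $M$, and $n\le n'$, we have $\mathrm{ESS}_{n'}\ge\mathrm{ESS}_n-(d+2)$. For no $d$ can the constant $d+2$ be lowered.*

**In high dimension, single crossing is the only constraint.**

**Theorem 3** (All ESS curves). *A curve $\rho$ is the limiting curve of some sequence of descriptions if and only if $\gamma_\rho\ge\gamma_0$ and $\gamma_\rho$ is nondecreasing. Equivalently, $\eta/(1+\rho)$ is nonnegative and nondecreasing.*

We call these curves *admissible*. Equation (2) writes the ESS as the added implied precision times $1+\rho$, the mean squared error on a noisy output. The first factor can grow in any manner, including by jumps. Every decline in ESS comes from the second factor.

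For a Gaussian description, the first factor is constant. With a vague baseline prior, the second falls from $1+d/c$ to $1$, which recovers the drop from $c+d$ to $c$ to leading order.

**The same law governs arbitrary priors.** Suppose there is no description, and $w$ has an arbitrary prior on $\mathbb R^d$.

**Corollary 4** (All Bayes learning curves). *A curve $\rho$ is the limiting Bayes error of some sequence of priors with $\sup_d\mathbb E\|w\|^2<\infty$ if and only if $\gamma_\rho$ is nondecreasing.*

## 4 The Length of a Description

For an admissible curve, define
$$\mathcal L(\rho)=\frac12\int_0^\infty\log\frac{1+r_0(\alpha)}{1+\rho(\alpha)}\,d\alpha\ \in[0,\infty].$$

**Theorem 5** (Shortest descriptions). *Let $\rho$ be admissible.*

*(i) If $M_d$ has limiting curve $\rho$, then $\liminf\ell(M_d)/d\ge\liminf I(w;M_d)/d\ge\mathcal L(\rho)$.*

*(ii) There are finite-valued descriptions $M_d$, each a deterministic function of $w$, with limiting curve $\rho$ and $\ell(M_d)/d\to\mathcal L(\rho)$.*

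*(iii) $\mathcal L(\rho)$ is finite if and only if $\int_1^\infty\eta(\alpha)\,\alpha^{-2}\,d\alpha$ is finite.*

Descriptions of length at most $\beta d+o(d)$ therefore attain exactly the admissible curves with $\mathcal L(\rho)\le\beta$.

The construction in (ii) has layers. Each layer is a short hash of a noisy copy of the task, and it becomes decodable once the demonstrations have narrowed down the candidates. Decoding a layer raises the implied precision by one step.

Part (iii) shows that finitely many bits per coordinate can have unbounded value. The scaled ESS can grow like $\alpha/\log^2\alpha$, but not like $\alpha/\log\alpha$.

**A given ESS has an exact price in bits.** Write
$$\varphi_\alpha(r)=-\log r+\alpha\log(1+r)-\frac{\alpha r}{1+r}.$$

**Corollary 6** (Exchange rate). *Fix $\alpha,\eta>0$. The least length of a description with $\mathrm{ESS}_{\lfloor\alpha d\rfloor}\ge\eta d$ is $\beta d+o(d)$, where*
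$$\beta=\tfrac12\big[\varphi_\alpha(r_0(\alpha+\eta))-\varphi_\alpha(r_0(\alpha))\big].$$
*All sequences of such descriptions with length $\beta d+o(d)$ have the same limiting curve. Its implied precision equals $\gamma_0$ before $\alpha$ and is constant from $\alpha$ on.*

For $\alpha>1$, letting $\gamma_0\to0$ gives $r_0(\alpha)\to1/(\alpha-1)$. With $n=\alpha d$ demonstrations present, the leading-order length needed to replace $E=\eta d$ more becomes
$$\frac12\left[n\log\Big(1+\frac En\Big)-(n-d)\log\Big(1+\frac E{n-d}\Big)+\frac{dE}{n+E}\right].$$
At $d=100$ and $E=1000$, this leading term is about 146 bits for $n=200$, 51 bits for $n=1000$, and 7 bits for $n=10{,}000$.

**The shortest description is of almost no use earlier.** By Corollary 6, a description that is as short as possible for $\alpha d$ demonstrations has ESS $o(d)$ at $\alpha'd$ demonstrations, for every $\alpha'<\alpha$. Theorem 5 gives the extra length needed to make it useful sooner.

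## 5 The Effect of Unreliability

The reliability model of Nguyen et al. (2026) applies to any description. Let $Z\sim\mathrm{Bernoulli}(p)$ be independent of everything else. The learner receives $\widetilde M$, which equals $M$ if $Z=1$ and is an independent copy of $M$ if $Z=0$. The learner does not see $Z$.

**Proposition 7** (Unreliable descriptions). *If $M_d$ has limiting curve $\rho$, then $\widetilde M_d$ has limiting curve $p\rho+(1-p)r_0$.*

Not knowing $Z$ costs nothing in the limit, because $Z$ is a single bit. At reliability $p$, descriptions of length at most $\beta d+o(d)$ thus attain exactly the curves $p\rho+(1-p)r_0$ with $\rho$ admissible and $\mathcal L(\rho)\le\beta$.

In particular, no length brings the error below $(1-p)r_0$. For $\alpha>1$ and $\gamma_0\to0$, the corresponding ceiling on the ESS is $\frac p{1-p}(n-d)$ to leading order.

## 6 Related Work

**Effective sample size.** The ESS of Nguyen et al. (2026) descends from prior sample sizes in Bayesian statistics (Morita et al., 2008; Reimherr et al., 2021). They derive its limits with no demonstrations and with many, for Gaussian descriptions and two-component mixtures. We treat all descriptions over the whole proportional range and account for their length.

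**Single crossing.** Guo et al. (2011) proved that, in a scalar Gaussian channel, the minimum mean squared error of any input crosses that of a Gaussian input at most once. In a white vector channel with signal-to-noise ratio $s$, the per-coordinate error likewise makes $1/\mathrm{mmse}(s)-s$ nondecreasing (Reeves and Pfister, 2019b, Theorem 1). Reeves et al. (2018) give a matrix version. Bustin et al. (2012) prove single crossing for diagonal entries and eigenvalues in parallel channels, and note that it fails in general for the trace. These results compare one channel with a stronger one. Lemma 8 compares directions within one channel, and this yields a statement about the trace under random inputs.

For priors with i.i.d. coordinates, the monotonicity in Corollary 4 can be deduced from the scalar property wherever the replica formula has been proved (Reeves and Pfister, 2019a; Barbier et al., 2020). Our argument uses no formula for the error and no structure in the prior.

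**Coding with side information.** Our construction uses the binning of Wyner and Ziv (1976) and the layering of Heegard and Berger (1985), through the one-shot lemma of Li and Anantharam (2021). Ng et al. (2012) treat side information with a random scalar gain, and Unal and Wagner (2016) treat jointly Gaussian vector side information. Here there is a single task vector, and its side information passes through a random matrix hidden from the encoder.

The closest analogue of our step curves is the error curve of superposition codes in a white channel (Bustin and Shamai, 2013). Reading information as an area under a learning curve is also an established idea; see Reeves and Pfister (2019b) and Donoway et al. (2026).

## 7 Discussion

We asked which ESS curves are possible and how long a description must be to produce one. In the proportional limit, the implied precision can be any nondecreasing function above the baseline precision, and the required length is $\mathcal L(\rho)$ per coordinate. Gaussian descriptions are the boundary case in which the implied precision never grows. The results also show that the value of a fixed number of bits depends strongly on how many demonstrations the author expects the reader to have.

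**Limitations and future work.** Only Theorem 1 and Proposition 2 hold in fixed dimension. The other results give leading terms, and the vague-prior formulas take $\gamma_0\to0$ after $d\to\infty$. We do not know whether the remainder in Theorem 1(ii) can be removed. The proofs use the rotational invariance of the inputs. Our optimal descriptions are random codes for which we give no efficient decoder, so they establish limits for Bayes-optimal learners and make no prediction about trained models.

## Impact Statement

This is a mathematical study of a synthetic regression model. It provides no guarantees about deployed systems.

## A Proofs

### A.1 Fixed Dimension

**Notation and symmetry.** Let $O$ be an independent, uniformly distributed orthogonal matrix. Replace the task by $Ow$ and the description by $(M,O)$. This changes none of the errors in Theorem 1, because the inputs $O^\top x_i$ are again standard Gaussian and have the same $\omega$. Through the proof of Theorem 1, $(w,M)$ denotes this symmetrized pair.

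For a deterministic $W\succeq0$ and an independent $\xi\sim\mathcal N(0,I_d)$, put
$$Y=Ww+W^{1/2}\xi,\qquad C=\operatorname{Cov}(w\mid M,Y),\qquad S(W)=\mathbb E\,C.$$
Since $X_n^\top y_{1:n}$ is sufficient, $S(W_n)$ is the error covariance of $\mathbb E[w\mid M,D_n]$ given $X_n$. Symmetrization gives
$$S(VWV^\top)=VS(W)V^\top\quad\text{for every orthogonal }V.\tag{3}$$
For $W=\operatorname{diag}(\omega)$, sign changes in (3) show that $S(W)=\operatorname{diag}(s_1,\dots,s_d)$. Transpositions show that $s_i=s_j$ when $\omega_i=\omega_j$.

**Lemma 8** (Ordering of directions). *If $\omega_i\le\omega_j$, then*
$$s_j\le\frac{s_i}{1+(\omega_j-\omega_i)s_i}.$$

*Proof.* We reduce to bounded tasks, compute derivatives of $S$, and apply a minimum principle.

*Part I: reduction.* Let $S_T$ be the matrix $S$ for the model conditioned on $\|w\|\le T$, an event of probability $q_T$. This conditioning preserves (3). Using each model's posterior mean in the other model gives
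$$q_TS_T\preceq S\preceq q_TS_T+4\,\mathbb E\big[\|w\|^2\mathbf 1\{\|w\|>T\}\big]I_d .$$
So $S_T\to S$, and we may assume that $w$ is bounded.

The posterior is the law of $w$ given $M$, tilted by the positive weight $u\mapsto\exp(u^\top Y-u^\top Wu/2)$. By dominated convergence, $S$ is continuous on $W\succeq0$ and continuously differentiable on $W\succ0$. We may therefore take every $\omega_k>0$.

If $w$ is a function of $M$, then $S=0$ and the claim is trivial. Otherwise $S(0)$ is a positive multiple of $I_d$. A positive tilt cannot make a nonconstant coordinate constant, so every $s_k$ is positive for every $\omega$.

*Part II: derivatives.* For $W\succ0$ and symmetric $A$,
$$\frac{d}{dt}S(W+tA)\Big|_{t=0}=-\mathbb E[CAC]\tag{4}$$
(Payaró and Palomar, 2009; Reeves et al., 2018). To see this for $A\succeq0$, add an observation $\sqrt t\,A^{1/2}w+\xi'$ with fresh standard Gaussian noise. The posterior mean moves by $\sqrt t\,CA^{1/2}\xi'+O_{L^2}(t)$, and $S$ falls by the second-moment matrix of this move. Linearity in $A$ gives the general case.

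Take $(i,j)=(1,2)$ and $\Delta=\omega_2-\omega_1$, and write $\partial_k=\partial/\partial\omega_k$. By (4),
$$\partial_1s_1=-\mathbb EC_{11}^2,\qquad \partial_2s_2=-\mathbb EC_{22}^2,\qquad \partial_1s_2=\partial_2s_1=-\mathbb EC_{12}^2 .$$
Now differentiate (3) along rotations of the first two coordinates. With $A=e_1e_2^\top+e_2e_1^\top$, the matrix $W$ has velocity $-\Delta A$, and $S$ has velocity $(s_1-s_2)A$. The $(1,2)$ entry of (4) gives
$$s_1-s_2=\Delta\,\mathbb E\big[C_{11}C_{22}+C_{12}^2\big].\tag{5}$$

*Part III: the minimum principle.* We must show that $\delta=1/s_2-1/s_1-\Delta$ is nonnegative. Its derivatives are
$$\partial_1\delta=\frac{\mathbb EC_{12}^2}{s_2^2}-\frac{\operatorname{Var}C_{11}}{s_1^2},\qquad \partial_2\delta=\frac{\operatorname{Var}C_{22}}{s_2^2}-\frac{\mathbb EC_{12}^2}{s_1^2}.$$
For $\Delta>0$, Equation (5) reads $\mathbb EC_{12}^2=s_1s_2\delta/\Delta-\operatorname{Cov}(C_{11},C_{22})$. Hence
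$$s_1^2\,\partial_2\delta-s_2^2\,\partial_1\delta=\operatorname{Var}\Big(\frac{s_2}{s_1}C_{11}+\frac{s_1}{s_2}C_{22}\Big)-\frac{2s_1s_2}{\Delta}\,\delta.\tag{6}$$

Fix the other eigenvalues, and minimize $\delta$ over a triangle $a\le\omega_1\le\omega_2\le b$ with $a>0$. On the diagonal, $\delta=0$. A negative minimum would therefore have $\Delta>0$, and (6) would be strictly positive there. A small step in the direction $(s_2^2,-s_1^2)$ would then stay in the triangle and lower $\delta$, a contradiction. ∎

**Proof of Theorem 1.**

*(i) A fixed spectrum.* Condition on $X_n$. Write $\Sigma=\Sigma_n$, $\Sigma'=\Sigma_{n'}$, $S=S(W_n)$, and $\hat w=\mathbb E[w\mid M,D_n]$. Let $X'$, $y'$, and $\epsilon'$ be the next $n'-n$ inputs, outputs, and noise variables, and let $W'=X'^\top X'$. The estimator
$$\tilde w=\hat w+\Sigma'X'^\top(y'-X'\hat w)$$
satisfies $w-\tilde w=\Sigma'\Sigma^{-1}(w-\hat w)-\Sigma'X'^\top\epsilon'$. Given $X'$, its error is
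$$\operatorname{tr}(\Sigma'\Sigma^{-1}S\Sigma^{-1}\Sigma')+\operatorname{tr}(\Sigma'W'\Sigma')=\operatorname{tr}\Sigma'-\operatorname{tr}(\Sigma'^2G),$$
where $G=\Sigma^{-1}-\Sigma^{-1}S\Sigma^{-1}$.

After averaging over $X'$, this depends only on $\omega$, by (3). So take $W_n=\operatorname{diag}(\omega)$ with $\omega_1\le\dots\le\omega_d$, and set
$$a_i=c+\omega_i,\qquad v_i=1/a_i,\qquad g_i=a_i-a_i^2s_i,\qquad b_i=a_i^2\,\mathbb E(\Sigma'^2)_{ii}.$$
The posterior mean is at least as good as $\tilde w$, so
$$R^c(n'\mid\omega)-R^M(n'\mid\omega)\ge\sum_iv_i^2b_ig_i.\tag{7}$$

The sequence $g_i$ is nondecreasing. Indeed, for $i<j$ and $\Delta=\omega_j-\omega_i$, Lemma 8 gives
$$g_j-g_i\ge a_j-\frac{a_j^2s_i}{1+\Delta s_i}-a_i+a_i^2s_i=\frac{\Delta(1-a_is_i)^2}{1+\Delta s_i}\ge0 .$$

The sequence $b_i$ is also nondecreasing. To see this, note that $b_i=\partial_if(v)$ for
$$f(u)=\mathbb E\operatorname{tr}\big(\operatorname{diag}(u)^{-1}+W'\big)^{-1}.$$
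The trace inside is the minimum over matrices $K$ of $\operatorname{tr}[(I-KX')\operatorname{diag}(u)(I-KX')^\top+KK^\top]$, which is affine in $u$. Thus $f$ is concave, and it is symmetric because the law of $W'$ is invariant under permutations. For such a function, $v_i\ge v_j$ implies $\partial_if(v)\le\partial_jf(v)$.

Chebyshev's sum inequality with weights $v_i^2$ now bounds the right side of (7) below by
$$\frac{\sum_iv_i^2b_i}{\sum_iv_i^2}\,\sum_iv_i^2g_i=\theta(\omega)\,(\operatorname{tr}\Sigma-\operatorname{tr}S).$$

*(ii) Averaging over the spectrum.* Put $F=\operatorname{tr}\Sigma-\operatorname{tr}S$. The hypotheses give $\mathbb EF\ge0$ and $|F|\le d/c_0$. By (i),
$$R^c(n')-R^M(n')\ge\mathbb E[\theta F]\ge\operatorname{Cov}(\theta,F)\ge-\frac d{c_0}\sqrt{\operatorname{Var}\theta}.$$

For $t\ge n$, the gradient of $\operatorname{tr}\Sigma_t^2$ in $X_n$ is $-4X_n\Sigma_t^3$. Since $W_n\preceq\Sigma_t^{-1}$ and $\Sigma_t\preceq\Sigma_n\preceq c^{-1}I_d$, its squared Frobenius norm is at most
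$$16\operatorname{tr}\Sigma_t^5\le16c^{-3}\operatorname{tr}\Sigma_n^2 .$$
The quotient rule, the bound $\theta\le1$, and Jensen's inequality give
$$\|\nabla\theta\|^2\le\frac{64}{c^3\operatorname{tr}\Sigma_n^2}\le\frac{64\,(c+\operatorname{tr}W_n/d)^2}{c^3d}.$$
As $\operatorname{tr}W_n\sim\chi^2_{nd}$, we have $\mathbb E(c+\operatorname{tr}W_n/d)^2=(c+n)^2+2n/d\le(c+n+1)^2$. The Gaussian Poincaré inequality, $\operatorname{Var}\theta\le\mathbb E\|\nabla\theta\|^2$, completes the proof. ∎

**Proof of Proposition 2.** If $R^M(n)=0$, both ESS values are infinite. Otherwise let $\kappa=d/R^M(n)\ge c_0$ and $k=n'-n$.

*A lower bound at $n'$.* Treat $(M,D_n)$ as a description with no demonstrations. Theorem 1(i) gives $R^M(n')\le R^\kappa(k)$. For integers $j\ge0$, Jensen's inequality and $\mathbb EW_j=jI_d$ give $R^{c_0+j}(k)\le R^{\rm base}(k+j)$. Since $R^c(k)$ is convex in $c$, this extends to real $j\ge0$. Taking $j=\kappa-c_0$ yields $\mathrm{ESS}_{n'}\ge\kappa-c_0-n$.

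*An upper bound at $n$.* Let $t=\lfloor\kappa-c_0\rfloor+d+2$. The inverse Wishart mean is $\mathbb E\operatorname{tr}W_t^{-1}=d/(t-d-1)$. Concavity of $u\mapsto u/(1+c_0u)$ gives
$$R^{\rm base}(t)\le\frac d{c_0+t-d-1}\le\frac d\kappa .$$
Hence $\mathrm{ESS}_n\le t-n\le\kappa-c_0-n+d+2$.

*Sharpness.* Take a Gaussian description of fixed precision $c<1$, and let $c_0\to0$. Then $R^{\rm base}(d+1)\to\infty$, because $\mathbb E\operatorname{tr}W_{d+1}^{-1}=\infty$. Also $R^{\rm base}(d+2)\le d<d/c=R^c(0)$. Therefore $\mathrm{ESS}_0\to d+2$. For each $c_0$, $\mathrm{ESS}_n\to c-c_0$ as $n\to\infty$ (Nguyen et al., 2026, Proposition 1(ii)). Since $c$ can be arbitrarily small, the loss comes arbitrarily close to $d+2$. ∎

### A.2 Limiting Curves and Their Lengths

**Standard facts.** Equation (1) is equivalent to $\gamma r+\alpha r/(1+r)=1$. So $r(\alpha,\gamma)$ is continuous, decreases strictly in each argument, and tends to zero as either grows.

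If $n/d\to\alpha$ and $\gamma>0$, the Marchenko–Pastur law gives
$$\operatorname{tr}(\gamma dI_d+W_n)^{-1}\to r(\alpha,\gamma),\qquad \frac1d\log\det\Big(\gamma I_d+\frac{W_n}d\Big)\to\Phi(\alpha,\gamma):=\varphi_\alpha(r(\alpha,\gamma)),$$
in probability and in mean (Tulino and Verdú, 2004). Differentiation gives $\partial_\gamma\Phi=r$ and $\partial_\alpha\Phi=\log(1+r)$. The first identity shows that $\Phi(\alpha,\gamma')-\Phi(\alpha,\gamma)\to0$ as $\alpha\to\infty$. The second then gives
$$\Phi(\alpha,\gamma')-\Phi(\alpha,\gamma)=\int_\alpha^\infty\log\frac{1+r(t,\gamma)}{1+r(t,\gamma')}\,dt.\tag{8}$$

For uniformly bounded monotone functions, convergence at continuity points is equivalent to convergence in the metric $\int_0^\infty e^{-\alpha}|\rho-\tilde\rho|\,d\alpha$. This permits diagonal arguments. The necessity and lower-bound arguments below apply equally along subsequences.

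**Proof of Theorem 3.** We first show that, for $\gamma\ge\gamma_0$ and $\alpha<\alpha'$,
$$\limsup_dR^{M_d}(\lfloor\alpha d\rfloor)\le r(\alpha,\gamma)\quad\Longrightarrow\quad\limsup_dR^{M_d}(\lfloor\alpha'd\rfloor)\le r(\alpha',\gamma).\tag{9}$$
For $\gamma=\gamma_0$, this follows from $R^M\le R^{\rm base}$. Otherwise take $\gamma_0<\tilde\gamma<\gamma$. For large $d$, Theorem 1(ii) applies with $c=\tilde\gamma d$, and its remainder tends to zero. Letting $\tilde\gamma\uparrow\gamma$ proves (9).

A limiting curve satisfies $\rho\le r_0$, so $\gamma_\rho\ge\gamma_0$ and $\rho(\alpha)=r(\alpha,\gamma_\rho(\alpha))$. By (9), $\gamma_\rho$ is nondecreasing on the continuity points of $\rho$, and by right-continuity it is nondecreasing everywhere. The converse is Theorem 5(ii), proved below. ∎

**Proof of Theorem 5.**

*(i) The lower bound.* Let $R^M(n\mid M)$ be the error conditional on the description, and let $h$ denote differential entropy. By data processing and the chain rule,
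$$\ell(M)\ge I(w;M)\ge h(y_{1:N}\mid X_N)-\sum_{n<N}h(y_{n+1}\mid M,D_n,x_{n+1}).$$
Given $X_N$, the vector $y_{1:N}$ is Gaussian with covariance $I_N+X_NX_N^\top/c_0$. Given $M$, the best prediction of $y_{n+1}$ has mean squared error $1+R^M(n\mid M)$. The Gaussian maximum-entropy bound therefore gives
$$2I(w;M)\ge\mathbb E\log\det(I_d+W_N/c_0)-\sum_{n<N}\mathbb E\log\big(1+R^M(n\mid M)\big).\tag{10}$$

By Jensen's inequality, each summand is at most $\log(1+R^M(n))$. Take $N=\lfloor Ad\rfloor$ and divide by $d$. The determinant term tends to $\Phi(A,\gamma_0)-\Phi(0,\gamma_0)=\int_0^A\log(1+r_0)$. The bound on the sum tends to $\int_0^A\log(1+\rho)$. Now let $A\to\infty$.

*(ii) The construction.* We use the following result of Li and Anantharam (2021, Lemma 2 and the proof of Theorem 3).

> Let $U$ and $Y$ be conditionally independent given $w$, with positive conditional densities $f(u\mid w)$ and $f(u\mid Y)$ for $U$. Let $L$ be a positive integer. There is a random object $\Pi$, independent of $(w,Y)$, and there are maps $(w,\Pi)\mapsto(U,J)$ and $(J,Y,\Pi)\mapsto\hat U$ with $J\in\{1,\dots,L\}$, such that $(w,U,Y)$ has the prescribed law and
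> $$P(\hat U\ne U)\le\mathbb E\min\Big\{1,\ \frac{f(U\mid w)}{L\,f(U\mid Y)}\Big\}.$$

*Part I: the layers.* First let $\gamma_\rho$ be a step function with finitely many jumps. It starts at $\gamma_0$ and jumps to $\gamma_k<\infty$ at $\alpha_k$, where $0<\alpha_1<\dots<\alpha_K$. Put $n_k=\lfloor\alpha_kd\rfloor$ and $c_k=\gamma_kd$.

Given $w$, let $U_k\sim\mathcal N(w,(c_k-c_{k-1})^{-1}I_d)$ independently. Given $(U_1,\dots,U_k,D_n)$, the task is then Gaussian with covariance $(c_kI_d+W_n)^{-1}$. With $Y_k=(U_1,\dots,U_{k-1},D_{n_k})$,
$$\log\frac{f(U_k\mid w)}{f(U_k\mid Y_k)}=\frac12\log\frac{\det(c_kI_d+W_{n_k})}{\det(c_{k-1}I_d+W_{n_k})}+\frac{Q'-Q}2,$$
where $Q$ and $Q'$ are each $\chi_d^2$. Divided by $d$, this converges in probability to
$$\beta_k=\tfrac12\big[\Phi(\alpha_k,\gamma_k)-\Phi(\alpha_k,\gamma_{k-1})\big].$$
By (8) and telescoping, $\sum_k\beta_k=\mathcal L(\rho)<\infty$.

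*Part II: decoding.* Apply the quoted result to each $(U_k,Y_k)$, with independent $\Pi_k$. We can choose $\log L_k=\beta_kd+o(d)$ so that every failure probability tends to zero. The description is $M=(J_1,\dots,J_K)$, of length at most $\mathcal L(\rho)d+o(d)$.

Given $D_{n_k}$, decode layers $1,\dots,k$ in order, using earlier decoded values in place of the true ones. The first mistake, if there is one, is one of the failures just bounded. So all layers are correct with probability tending to one.

Let $\mu_k=\mathbb E[w\mid U_1,\dots,U_k,D_{n_k}]$. Given the inputs, $\|w-\mu_k\|^2$ has mean $\operatorname{tr}(c_kI_d+W_{n_k})^{-1}$ and variance at most $2d/c_k^2$. It therefore converges in probability to $r(\alpha_k,\gamma_k)$.

Define $\hat w_k$ by the same formula as $\mu_k$ with the decoded values, followed by projection onto the ball of radius $\sqrt{2/\gamma_0}$. That ball contains $w$ with probability tending to one, and $\|w-\hat w_k\|^2$ is bounded in $L^2$. Hence
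$$\mathbb E\sum_k\big(\|w-\hat w_k\|^2-r(\alpha_k,\gamma_k)\big)^+\to0 .$$
For each $d$, fix a value of $(\Pi_1,\dots,\Pi_K)$ at which the conditional expectation of this sum is at most its mean. Then $M$ is a deterministic function of $w$, and $\limsup R^M(n_k)\le r(\alpha_k,\gamma_k)$ for every $k$.

*Part III: the whole curve.* By (9) and $R^M\le R^{\rm base}$, every subsequential limiting curve $\tilde\rho$ satisfies $\tilde\rho\le\rho$. Part (i) and the length of $M$ give $\mathcal L(\tilde\rho)\le\mathcal L(\rho)<\infty$. Together these force $\tilde\rho=\rho$ almost everywhere, hence everywhere by right-continuity. So the full sequence has limiting curve $\rho$.

*Part IV: general curves.* Any admissible $\gamma_\rho$ is the almost-everywhere limit of step functions of the above kind that lie below it. Their curves $\rho_j$ converge to $\rho$ and satisfy $\mathcal L(\rho_j)\le\mathcal L(\rho)$. In dimension $d$, use the description for $\rho_{j(d)}$, where $j(d)\to\infty$ slowly enough. This sequence has limiting curve $\rho$ and $\limsup\ell(M_d)/d\le\mathcal L(\rho)$. Part (i) gives equality.

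*(iii) Finiteness.* Let $q=\gamma_\rho-\gamma_0$, and let $\asymp$ hide constants that depend only on $\gamma_0$. By (2), $\eta\asymp q$. By (1),
$$-r_0'(t)=\big(r_0(t)^{-2}+\gamma_0\big)^{-1}\asymp t^{-2}\qquad(t\ge1).$$
The integrand of $\mathcal L$ is bounded, and for $\alpha\ge1$ it is comparable to
$$r_0(\alpha)-r_0(\alpha+\eta)\asymp\frac1\alpha-\frac1{\alpha+\eta}\asymp\frac{\min\{q(\alpha),\alpha\}}{\alpha^2}.$$
So $\int_1^\infty\eta\,\alpha^{-2}d\alpha<\infty$ implies $\mathcal L(\rho)<\infty$.

Conversely, suppose $\mathcal L(\rho)<\infty$. Since $q$ is nondecreasing, the integral of the last expression over $[A,\infty)$ is at least $\min\{q(A),A\}/A$. This must tend to zero, so $q(A)<A$ for all large $A$. The minimum can then be dropped, and $\int_1^\infty\eta\,\alpha^{-2}d\alpha<\infty$. ∎

**Proof of Corollary 4.**

*Necessity.* Choose $\gamma_0$ with $\mathbb E\|w\|^2\le1/\gamma_0$ for all $d$, and let $M$ be constant. Theorem 1(i) at $n=0$ gives $R^M\le R^{c_0}$. The proof of necessity in Theorem 3 used nothing else about the prior.

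*Sufficiency.* If $\gamma_\rho$ is nondecreasing, then $\rho$ is admissible for $\gamma_0=\min\{1,1/\rho(0+)\}$. Suppose first that $\mathcal L(\rho)<\infty$, and take the descriptions from Theorem 5(ii). Put
$$u_n=\frac{1+R^M(n\mid M)}{1+R^M(n)},\qquad \psi(u)=u-1-\log u\ge0 .$$
The gap in Jensen's inequality after (10) is $\mathbb E\psi(u_n)$. Keeping this gap and using $\ell(M)/d\to\mathcal L(\rho)$, we get, for $A\le A'$,
$$\limsup_d\frac1d\sum_{n<\lfloor Ad\rfloor}\mathbb E\psi(u_n)\le\int_{A'}^\infty\log\frac{1+r_0}{1+\rho}\,d\alpha .$$
Letting $A'\to\infty$ shows that the left side is zero. It remains zero when $A$ is replaced by a slowly growing $A_d$.

By Markov's inequality, there are values $m_d$ of $M$ at which $d^{-1}\sum_{n<\lfloor A_dd\rfloor}\psi(u_n)\to0$ and $\mathbb E[\|w\|^2\mid M=m_d]\le3/\gamma_0$. The laws of $w$ given $M=m_d$ have Bayes errors $R^M(n\mid M=m_d)$, and so have limiting curve $\rho$.

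If $\mathcal L(\rho)=\infty$, apply this to the curves $\rho_j$ of Part IV and diagonalize. The moment bound does not depend on $j$. ∎

**Proof of Corollary 6.** Define $\gamma^*$ by $r(\alpha,\gamma^*)=r_0(\alpha+\eta)$. Let $\rho^*$ be the curve whose implied precision jumps from $\gamma_0$ to $\gamma^*$ at $\alpha$. By (8), $\mathcal L(\rho^*)=\beta$.

The ESS requirement gives $\limsup R^{M_d}(\lfloor\alpha d\rfloor)\le r(\alpha,\gamma^*)$. By (9), every subsequential limiting curve satisfies $\rho\le\rho^*$. Hence $\mathcal L(\rho)\ge\beta$, with equality only for $\rho=\rho^*$. Theorem 5(i) now gives both the lower bound and the uniqueness claim.

For the upper bound, apply Theorem 5(ii) to a single jump to $\gamma^*+\varepsilon$ at $\alpha-\varepsilon$. These descriptions meet the ESS requirement for large $d$. Their limiting length per coordinate tends to $\beta$ as $\varepsilon\to0$. ∎

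### A.3 Unreliable Descriptions

**Proof of Proposition 7.** A learner who also sees $Z$ has error $pR^M(n)+(1-p)R^{\rm base}(n)$. Let $V_n\ge0$ be the additional error without $Z$.

Let $Q$ be the law of $y=y_{n+1}$ given $(\widetilde M,D_n,x_{n+1})$, and let $P$ be its law given these and $Z$. Put $H=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H\le\min\{2,\mathrm{KL}(P\|Q)\}$. Orthogonality of conditional expectations and two applications of the Cauchy–Schwarz inequality give
$$V_n=\mathbb E\Big(\int y\,d(P-Q)\Big)^2\le2\,\mathbb E\Big[H\int y^2\,d(P+Q)\Big]\le4\sqrt{\mathbb EH^2\;\mathbb Ey^4}.$$

Now $\mathbb EH^2\le2I(Z;y_{n+1}\mid\widetilde M,D_n,x_{n+1})$. By the chain rule, these mutual informations sum over $n$ to at most $\log2$. Also $\mathbb Ey^4=3\,\mathbb E(1+\|w\|^2)^2$ is bounded in $d$. Therefore $\sum_nV_n^2=O(1)$, and
$$\int_0^\infty V_{\lfloor\alpha d\rfloor}^2\,d\alpha=O(1/d).$$
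The two learners thus have the same limiting curve, $p\rho+(1-p)r_0$. ∎
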